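# Typing assumptions identify sparse causal graphs up to reversal

Claude

*Autonomous unpublished manuscript*

## Abstract

Type consistency is known to identify causal graphs that are drawn at random given the types of their variables. We ask which graphs it can identify at all, and with how many types. No typing separates a directed acyclic graph (DAG) from its reversal, and we show that for sparse connected DAGs this is the only obstacle. Let the DAG have $n$ vertices, in-degree $d$ and maximum degree $\Delta$. For every such graph, a random typing with $O(d^22^d)$ types eliminates every equivalent DAG except possibly the reversal, with failure probability exponentially small in $n/\Delta^3$ for fixed $d$. Both $2^d$ and $\Delta^3$ are necessary. Without a bound on the in-degree, we construct an identifying typing for every connected DAG that is not equivalent to its reversal, once $n$ exceeds a fixed polynomial in $\Delta$. For general DAGs, deciding whether an identifying typing exists is NP-hard.

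## 1 Introduction

Could some classification of the genes in a regulatory network settle the direction of every regulation? Are there networks for which no classification could? How many classes would it take?

Observational data determine a causal graph only up to Markov equivalence, and the equivalence classes of sparse graphs can be exponentially large (Jahn et al., 2025). Brouillard et al. (2022) proposed to shrink them by giving each variable a type and requiring all edges between two types to point the same way. They proved that, without intra-type edges, this identifies the graph with high probability when edges are drawn independently given the types. Their proof finds, for each pair of interacting types, a small subgraph that reveals its direction.

A given network need not contain such subgraphs, and it restricts the typings that are consistent with it. Moreover, a single type gives no information, and neither does one type per variable. This work therefore fixes the graph and lets the typing vary. We find that identification requires no randomness in the graph. It holds for every sufficiently large sparse connected DAG, apart from one unavoidable symmetry.

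**Contributions:**

- We introduce identifying typings and isolate reversal as an ambiguity that no typing removes (Section 4).
- We prove that a random typing of any large sparse connected DAG removes all other ambiguity. The number of types is optimal up to a factor $O(d)$, and the dependence on the degree is optimal (Section 5).
- We give a polynomial-time construction of identifying typings that allows the degree to grow as a power of $n$, and prove that the unrestricted problem is NP-hard (Section 6).

## 2 Problem formulation

**Graphs.** Throughout, $D=(V,E)$ is a DAG with $n\ge2$ vertices and in-degrees at most $d$. Its skeleton has maximum degree $\Delta$. Distances and connectivity refer to the skeleton. We write $\mathrm{pa}$ and $\mathrm{ch}$ for parents and children. When $x$ and $z$ are *not adjacent*, we call $x\to y\leftarrow z$ a *v-structure*, $x\to y\to z$ a *chain*, and $x\leftarrow y\to z$ a *fork*.

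**Equivalence classes.** Under causal sufficiency, the Markov property and faithfulness, the distribution determines the Markov equivalence class of $D$. This class consists of the DAGs $D'$ with the same skeleton and v-structures (Verma and Pearl, 1990). An edge of $D$ is *kept* if it has the same direction in $D'$. Hence, in every equivalent $D'$:

- **(K1)** both edges of a v-structure are kept;
- **(K2)** if the first edge of a chain is kept, so is the second;
- **(K3)** at least one edge of a fork is kept.

An edge $u\to v$ is *covered* if $\mathrm{pa}(v)=\mathrm{pa}(u)\cup\{u\}$. Chickering (1995) proved that reversing a covered edge gives an equivalent DAG, and that an equivalent DAG which keeps all covered edges of $D$ equals $D$.

**Types.** We follow Brouillard et al. (2022). A *typing* is a map $T$ from $V$ to a set of types. For distinct types $a,b$, the *t-edge* $(a,b)$ is the set of edges from type $a$ to type $b$. The typing is *consistent* with $D$ if $(a,b)$ and $(b,a)$ are never both nonempty. Edges within a type are allowed. The *t-MEC* $M_T(D)$ is the set of DAGs equivalent to $D$ with which $T$ is consistent. In each of its members, a t-edge of $D$ is either entirely kept or entirely reversed.

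## 3 Related work

**Typed causal discovery.** The closest results are the convergence theorem of Brouillard et al. (2022) and its counterpart for types inferred from metadata (Brouillard et al., 2026). Both concern random graphs with fixed connection probabilities. We know of no earlier study of which fixed graphs a typing can identify. When directions between groups of variables are supplied in advance, their consequences are described by Meek (1995) and Bang and Didelez (2023). Here no direction is supplied.

**Verification by interventions.** Choo et al. (2022) ask the analogous question for experiments: which interventions identify a given DAG? They show that it is necessary and sufficient to separate the ends of each covered edge. We borrow their use of the forest of covered edges. For typings, separation is necessary but no longer sufficient.

**Graph colouring.** A consistent typing without intra-type edges is an *oriented colouring*. Colouring greedily into a random tournament is a standard technique (Kostochka et al., 1997), based on extension properties that go back to Erdős (1963). One step of our construction adapts the greedy method for harmonious colourings (Lee and Mitchem, 1987). These works produce valid colourings, whereas we need colourings from which the orientation can be recovered.

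## 4 Identifying typings

**Definition 1 (Identifying typing).** A typing $T$ *identifies* $D$ if it is consistent with $D$ and $M_T(D)=\{D\}$.

**Definition 2 (Reversible DAG).** Let $D^{\mathrm{rev}}$ be $D$ with all edges reversed. We call $D$ *reversible* if it has no v-structure and no fork. Set $M_0(D)=\{D,D^{\mathrm{rev}}\}$ if $D$ is reversible, and $M_0(D)=\{D\}$ otherwise.

Directed paths and complete DAGs are reversible. The next proposition shows that $M_0(D)$ is the best that any typing can achieve. All propositions are proved in Appendix A.

**Proposition 3.** *$D^{\mathrm{rev}}$ is equivalent to $D$ if and only if $D$ is reversible. Every consistent typing satisfies $M_T(D)\supseteq M_0(D)$.*

An identifying typing faces two competing demands. Nearby vertices cannot share types freely, yet types must be shared for covered edges to be oriented.

**Proposition 4.** *Let $T$ be consistent with $D$.*

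1. *If $u\to w\to v$ and $T(u)=T(v)$, then $T(w)=T(u)$.*
2. *If $T$ identifies $D$, then each covered edge joins distinct types, and its t-edge contains a second edge.*

## 5 Identification for random typings

We fix a direction between each pair of types, that is, a tournament $H$ on $k$ types. For disjoint sets of types $A,B$, let $N(A,B)$ be the set of types $t\notin A\cup B$ with $a\to t$ for all $a\in A$ and $t\to b$ for all $b\in B$.

**Definition 5 (Generic tournament).** $H$ is *$d$-generic* if $k\ge200d^22^d$ and, whenever $|A|+|B|\le d+3$,
$$\tfrac12\,k\,2^{-|A|-|B|}\le|N(A,B)|\le\tfrac32\,k\,2^{-|A|-|B|}.$$

Directions chosen by fair coins, as in the simulations of Brouillard et al. (2022), have this property once $k$ is large enough.

**Proposition 6.** *There is an absolute constant $C$ such that, for $k\ge Cd^22^d$, a uniformly random tournament is $d$-generic with probability at least $1-\exp(-k/(1000\cdot2^d))$.*

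**Definition 7 (Random typing).** Visit the vertices of $D$ in topological order. Give each vertex $v$ a uniformly random type from $N(T(\mathrm{pa}(v)),\emptyset)$, the set of its *permitted* types.

The resulting typing is consistent and has no intra-type edges. Our main theorem says that it is almost always optimal. The proof is in Appendix B.

**Theorem 8.** *Let $D$ be any connected DAG with in-degrees at most $d$, and let $H$ be $d$-generic. The random typing satisfies*
$$P\big(M_T(D)\ne M_0(D)\big)\le3k^3\exp\!\Big(-\frac{n}{k^{21}\Delta^3}\Big).$$

The proof does not try to orient t-edges individually. It shows that, for every path $a\to b\to c$ in $H$, some part of $D$ enforces the implication "if $(a,b)$ is kept, then $(b,c)$ is kept". Since $H$ is strongly connected, all t-edges are kept or all are reversed. A single fork or v-structure anywhere in the graph then decides between the two.

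Taking $k=\lceil Cd^22^d\rceil$ and noting that $3k^3e^{-k}<1$, we obtain an exact criterion.

**Corollary 9.** *For each $d$ there is $k=O(d^22^d)$ with the following property. A connected DAG with in-degrees at most $d$ and $n\ge k^{22}\Delta^3$ has an identifying typing if and only if it contains a v-structure or a fork. In that case $k$ types suffice.*

For example, take a directed path and give each of its vertices two new children, adjacent to each other. The essential graph is fully undirected and the equivalence class has at least $2^{n/3}$ members. A constant number of random types identifies the graph with probability $1-e^{-\Omega(n)}$.

For a second example, let $y$ be a parent of all three vertices of $x\to w\to z$, and continue from $z$ with a long directed path. There is no v-structure. By Proposition 4(1), the random typing never gives the ends of the only fork the same type. The local rules of Brouillard et al. (2022) thus have nothing to start from, yet the t-MEC is a singleton with high probability.

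### 5.1 Sharpness

The following bounds apply to all typings, including those with intra-type edges.

**Proposition 10 (Number of types).** *For every $d\ge3$ there are arbitrarily large connected, non-reversible DAGs, with in-degrees at most $d$ and maximum degree bounded in terms of $d$, whose identifying typings all use at least $(d+1)2^{d-2}-1$ types.*

**Proposition 11 (Number of vertices).** *For every $\Delta\ge5$ there are connected, non-reversible DAGs of maximum degree $\Delta$ that no typing identifies:*

1. *one with in-degrees at most $3$ and $n>(\Delta-3)^3$;*
2. *one with $n>(\Delta-3)^4$.*

Thus, for each fixed $d\ge3$, reversal becomes the only obstacle to identification at $n=\Theta(\Delta^3)$.

## 6 Algorithms for identifying typings

### 6.1 From the typing to the graph

On the event of Theorem 8, the t-MEC can be computed without enumerating DAGs. Introduce one Boolean variable for the direction between each pair of types. Each v-structure gives two unit clauses. Each other induced three-vertex path gives one clause with two literals, which forbids a collider. The proof in Appendix B never uses acyclicity of the competing orientation. Hence, with at least the probability guaranteed by Theorem 8, the solutions of this 2-SAT formula are exactly $M_0(D)$. It suffices to find one solution and test its reversal.

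### 6.2 From the graph to the typing

Corollary 9 needs $n$ to be exponential in the in-degree. If the number of types may grow with $n$, a polynomial bound suffices.

**Theorem 12.** *A connected DAG with $n\ge10^5(\Delta+1)^{22}$ has an identifying typing if and only if it contains a v-structure or a fork. In that case one can be constructed in polynomial time, with no intra-type edges and at most $8(\Delta+1)^2\sqrt n$ types.*

The construction places the types on a circle so that every covered edge takes a short forward step. A small reserved part of the graph propagates one known direction to all short steps. The rest of the graph is then typed greedily. Appendix C gives the details.

Without a sparsity assumption, no efficient criterion exists unless P = NP.

**Theorem 13.** *Deciding whether a connected DAG has an identifying typing is NP-hard.*

The number of types is unrestricted in this statement. The proof is in Appendix D.

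## 7 Discussion

For sparse connected graphs, type consistency can remove every ambiguity except a global reversal, and with bounded in-degree a random typing already does so. Cycles among types, which Brouillard et al. (2022) chose to allow, are essential. Consider a directed path $v_1\to v_2\to\cdots$ ending in a fork. If $T(v_1)\ne T(v_2)$ and the t-edges form an acyclic graph, then no other vertex has the type of $v_1$. By Proposition 4(2), no typing with acyclic t-edges identifies this graph.

Our results describe what the assumption can achieve, and do not guarantee that a particular expert's typing achieves it. Their constants are far too large for numerical use. Two gaps remain. The worst-case number of types lies between orders $d2^d$ and $d^22^d$, and the best exponent in Theorem 12 lies between $4$ and $22$.

## Appendix A. Proof of propositions

**Proof of Proposition 3.** Reversal exchanges v-structures with forks and sends chains to chains. It therefore preserves the v-structures exactly when there are neither v-structures nor forks. It always preserves consistency. ∎

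**Proof of Proposition 4.** (1) Otherwise the two edges lie in opposite t-edges. (2) Otherwise reversing the covered edge alone preserves consistency, and gives a second member of $M_T(D)$. ∎

**Proof of Proposition 6.** Put $s=|A|+|B|\le d+3$. The variable $|N(A,B)|$ is binomial with mean $\mu=(k-s)2^{-s}\ge\frac23k2^{-s}$. If it is within $\mu/4$ of its mean, it satisfies Definition 5. By Chernoff's inequality, this fails with probability at most $2e^{-\mu/48}$. A union bound gives total failure probability at most
$$2(2k+1)^{d+3}\exp\!\big(-k/(576\cdot2^d)\big),$$
which is below the stated bound when $C$ is large. ∎

**Proof of Proposition 10.** Let $f$ be the least order of a tournament in which every set of at most $d-1$ vertices has a common out-neighbour. Szekeres and Szekeres (1965) proved that $f\ge(d+1)2^{d-2}-1$.

Let $V_0$ consist of one vertex. Obtain $V_{i+1}$ from $V_i$ by adding, for each nonempty $P\subseteq V_i$ with $|P|\le d-1$, a vertex $u_P$ with parents $P$ and a vertex $v_P$ with parents $P\cup\{u_P\}$. Stop at $V_f$. Attach below the initial vertex an arbitrarily long directed path ending in a fork.

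Suppose that $T$ identifies this DAG with fewer than $f$ types. Then $T(V_i)=T(V_{i+1})$ for some $i<f$. The edge $u_P\to v_P$ is covered, so Proposition 4 gives $T(u_P)\neq T(v_P)$ and then $T(v_P)\notin T(P)$. Hence, in the graph of t-edges on $T(V_i)$, every set of at most $d-1$ types has a common out-neighbour. Completing this graph to a tournament contradicts the definition of $f$. ∎

**Proof of Proposition 11.** Put $r=\Delta-3$. Start with a complete DAG on $v_1,v_2,v_3$, in this order. Give these three vertices a set $W$ of $r$ common children. Give each vertex of $W$ its own $r$ children, forming a set $X$ of size $r^2$. Both examples extend this graph without changing the parents of the $v_i$, and both contain a fork at $v_3$.

Suppose that $T$ identifies the extended graph, and put $t_i=T(v_i)$. The edges $v_1\to v_2$ and $v_2\to v_3$ are covered, so the $t_i$ are distinct by Proposition 4. For $i=1,2$, apply Proposition 4(1) first to the paths $v_i\to v_3\to w$ and then to the paths $v_i\to w\to x$. No vertex of $W\cup X$ has type $t_1$ or $t_2$.

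(1) Give each vertex of $X$ its own $r$ children. Every edge other than $v_1\to v_2$ has an end in $\{v_3\}\cup W\cup X$. So $v_1\to v_2$ is alone in its t-edge, contradicting Proposition 4(2).

(2) Instead, give each vertex of $X$ another $r$ parents, each the last vertex of its own new complete DAG on $r$ vertices. Every vertex of type $t_2$ lies in one of these cliques or in the initial triangle. In each clique and in the triangle, move the vertices of type $t_2$ to the front of the order. These sets have no outside parents, so the result is an equivalent DAG. All edges between $t_2$ and other types now leave $t_2$, and all other edges are unchanged. The result is thus in $M_T(D)$. It reverses $v_1\to v_2$, a contradiction. ∎

## Appendix B. Proof of Theorem 8

If $D$ is complete, then $n\le d+1$ and the bound exceeds $1$. Assume that $D$ is not complete.

**Anchors.** An *anchor* is one of the three configurations below. Its *core* $S$ is the set of named vertices. Given a path $a\to b\to c$ in $H$, we prescribe types $\pi$ on the core.

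| Anchor | Prescribed types |
|---|---|
| an edge $y\to z$ of a v-structure | $\pi(y)=b,\ \pi(z)=c$ |
| a chain $x\to y\to z$ | $\pi(x)=a,\ \pi(y)=b,\ \pi(z)=c$ |
| a fork $z\leftarrow y\to z'$ with no directed two-edge path between $z$ and $z'$ | $\pi(y)=b,\ \pi(z)=\pi(z')=c$ |

The anchor *realizes* the path if $T=\pi$ on $S$. Its *territory* is $R=S\cup\mathrm{pa}(S)\cup\mathrm{pa}(\mathrm{pa}(S))$, so $|R|\le9d^2$.

**Step 1: realizing all paths suffices.** Suppose that every path $a\to b\to c$ of $H$ is realized. Genericity gives $N(\{a\},\{b\})\neq\emptyset$ for all $a\ne b$, so $H$ is strongly connected. In particular, each arc of $H$ is the second arc of a realized path, and is therefore a nonempty t-edge.

Let $D'\in M_T(D)$. If $(a,b)$ is kept and $b\to c$, then $(b,c)$ is kept, by (K1), (K2) or (K3) according to the anchor. Any arc of $H$ can be reached from any other along a directed walk. So all t-edges are kept or none is, and $D'\in\{D,D^{\mathrm{rev}}\}$. Proposition 3 gives $M_T(D)=M_0(D)$.

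**Step 2: many anchors have disjoint territories.** Take a maximal family of anchors with pairwise disjoint territories. Let $m$ be its size and $Z$ the union of the territories. Let $Z_1$ be the set of vertices reachable from $Z$ by directed paths of at most two edges, and put $Z_2=Z_1\cup\mathrm{pa}(Z_1)$. Then
$$|Z_2|\le2d\cdot3\Delta^2\cdot9d^2m.$$
By maximality, the core of every anchor meets $Z_1$.

Suppose that an induced three-vertex path of the skeleton avoids $Z_2$. It contains no anchor, so it is a fork $z\leftarrow y\to z'$ with, after renaming, a path $z\to w\to z'$. This path is a chain. Also $w\notin Z_1$, because its parent $z$ is outside $Z_2$. We have found an anchor whose core avoids $Z_1$, a contradiction.

Hence $D-Z_2$ is a disjoint union of cliques, each with at most $d+1$ vertices. As $D$ is connected and not complete, each clique has a neighbour in $Z_2$. Therefore
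$$n\le|Z_2|\big(1+\Delta(d+1)\big)\le162\,d^4\Delta^3m.\tag{1}$$

**Step 3: one anchor.** Fix an anchor and a path $a\to b\to c$. For $v\in S$, the only *good* type is $\pi(v)$. For $v\in R\setminus S$, the good types are
$$N(A_v,B_v)\setminus\{a,b,c\},\qquad A_v=T(\mathrm{pa}(v)),\quad B_v=\pi(\mathrm{ch}(v)\cap S).$$
Condition on any history before $v$ in which all earlier vertices of $R$ received good types. We give a lower bound $q_v$ on the probability that $v$ receives a good type. For $v\notin S$, write $\alpha=k2^{-|A_v|}\ge200d^2$.

- Let $v\in S$. Each parent $u$ satisfies $T(u)\to\pi(v)$, by the prescription if $u\in S$ and by goodness otherwise. So $\pi(v)$ is permitted, and we take $q_v=1/k$.
- Let $v\in\mathrm{pa}(S)\setminus S$. All parents of $v$ lie in $R$, and those outside $S$ avoid the types $a,b,c$. A parent in $S$ and a child in $S$ have different prescribed types, by the restriction on forks. So $A_v\cap B_v=\emptyset$. As $|B_v|\le3$, the probability is at least $(\alpha/16-3)/(3\alpha/2)\ge1/32=:q_v$.
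- For the remaining vertices, $B_v=\emptyset$. The probability is at least $1-6/\alpha\ge1-1/(6d^2)=:q_v$.

The three classes have at most $3$, $3d$ and $3d^2$ vertices. Hence
$$\prod_{v\in R}q_v\ge q:=\tfrac12\,k^{-3}\,2^{-15d}.$$

**Step 4: all anchors.** There are at most $k^3$ paths $a\to b\to c$. Allocate $\lfloor m/k^3\rfloor$ anchors of the family to each.

Generate the typing from independent uniform variables $U_v\in(0,1]$. At $v$, list its $\ell$ permitted types and take the one in position $\lceil\ell U_v\rceil$. If $v$ lies in the territory of an allocated anchor whose earlier vertices all received good types, list the good types first. The list depends only on the past, so this generates the law of Definition 7.

By Step 3 and induction, an anchor realizes its path whenever $U_v\le q_v$ throughout its territory. These events have probability at least $q$. They are independent because the territories are disjoint. So some path is unrealized with probability at most
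$$k^3(1-q)^{\lfloor m/k^3\rfloor}\le3k^3e^{-qm/k^3}.$$
Finally, (1) and $k^{15}\ge324\,d^42^{15d}$ give $qm/k^3\ge n/(k^{21}\Delta^3)$. ∎

## Appendix C. Proof of Theorem 12

Necessity follows from Proposition 3. Assume that $D$ is not reversible, and put
$$\delta=\Delta+1\ge3,\qquad L=3\delta,\qquad s=\sqrt n/\delta.$$
The types will be residues modulo a prime $k$ with $4\delta^2\sqrt n<k\le8\delta^2\sqrt n$. Note that $k>10L$. Let the *depth* $h(v)$ be the length of a longest directed path ending at $v$.

**Step 1: covered trees.** A covered edge raises the depth by exactly one. A vertex has at most one incoming covered edge, since the tails of two such edges would be parents of each other. The covered edges thus partition $V$ into rooted trees, possibly single vertices.

In each tree, the root is a parent of all other vertices, so the tree has at most $\delta$ vertices. All vertices of a tree have the same parents outside it, namely those of the root.

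Call a root *inner* if it has a parent. A tree whose root is not inner has no incoming edge. By connectivity it has an outgoing edge, and so it contains a parent of an inner root. The number of trees is therefore at most $\delta$ times the number of inner roots. Hence there are at least $n/\delta^2$ inner roots.

**Step 2: relays and a seed.** For each inner root $z$, choose a parent $y$ with $h(y)=h(z)-1$. The edge $y\to z$ is not covered, so there are two cases.

- Some parent of $z$ lies outside $\mathrm{pa}(y)\cup\{y\}$. Its depth is at most $h(y)$, so it is not a child of $y$. Then $y\to z$ belongs to a v-structure.
- Otherwise some parent $x$ of $y$ is not a parent of $z$, and $x\to y\to z$ is a chain.

The *relay* of $z$ is the union of the trees containing $y$, $z$ and, in the second case, $x$. The *seed* is the union of the trees containing a fixed edge of a v-structure or, if there is none, a fixed fork. Each of these sets has at most $L$ vertices.

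Starting from the seed, greedily select $4Lk$ relays so that all selected sets are pairwise at distance at least three. To see that this is possible, consider one selected set. At most $L\delta^2$ vertices lie within distance two of it, and their trees contain at most $L\delta^3$ vertices. A relay meets these trees only if its root $z$ is reachable from them in at most two steps. So each selection rules out at most $L\delta^5=3\delta^6$ inner roots, and
$$4Lk\cdot3\delta^6\le288\,\delta^9\sqrt n<n/\delta^2.$$
The selected sets and the remaining trees partition $V$. Call the parts *blocks*.

**Step 3: typing the selected blocks.** List the depths occurring in a block in increasing order, and assign them increasing integers. The type of a vertex is the integer assigned to its depth, modulo $k$. Consecutive integers differ by a *step* of $1$, except as follows. There are fewer than $L$ steps in a block, so each enlargement below is possible.

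- Assign one relay to each triple $(i,g,j)\in\mathbb Z_k\times\{L,2L\}\times\{1,\dots,2L\}$. Set the step from $h(y)$ to $h(z)$ to $j$. In the chain case, enlarge the step ending at $h(y)$ so that the steps from $h(x)$ to $h(y)$ sum to $g$. Translate so that $T(y)=i$. Then $T(z)=i+j$ and, in the chain case, $T(x)=i-g$.
- If the seed comes from an edge $u\to v$, enlarge the step ending at $h(v)$ so that $T(v)=T(u)+L$. If it comes from a fork $v\leftarrow u\to v'$ with $h(v)\le h(v')$, do the same. If moreover $h(v)<h(v')$, enlarge the step ending at $h(v')$ so that $T(v')=T(u)+2L$.

Each step is at most $2L$, and the steps in a block sum to at most $5L$.

**Step 4: typing the remaining trees.** We maintain three conditions on the typed vertices.

- **(a)** Edges between different blocks join types at cyclic distance greater than $5L$, and no two of them lie in opposite t-edges.
- **(b)** The ends of a directed two-edge path have different types, even if its middle vertex is still untyped.
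- **(c)** Each type has at most $2s$ vertices.

After Step 3, (a) is vacuous. Condition (b) holds because selected blocks are at distance at least three, and different depths within a block have different types. A type occurs in at most $(10L+1)4L+1$ selected blocks, so it has at most $45L^3\le2s$ vertices. This gives (c).

For an untyped tree $Q$, set $T(v)=o+h(v)$ modulo $k$ for $v\in Q$. Choose the offset $o$ so that, for each $v\in Q$, the type $T(v)$ is:

1. at cyclic distance greater than $5L$ from $T(w)$, for each typed neighbour $w$ of $v$;
2. not joined to any such $T(w)$ by an edge between previously typed vertices;
3. different from the type of each previously typed vertex within distance two of $v$;
4. used so far by at most $s$ vertices.

The number of excluded offsets is at most
$$\delta\big(31\delta^2+2s\delta^2+\delta^2+n/s\big)=32\delta^3+3\delta^2\sqrt n<k,$$
so a choice exists. Conditions (b) and (c) persist, since different depths in $Q$ get different types and $|Q|\le\delta\le s$.

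For (a), it remains to compare two new edges, joining $v,v'\in Q$ to $w,w'\notin Q$ respectively. Suppose that they lie in opposite t-edges. The types $T(v)$ and $T(v')$ are within cyclic distance $\delta$, so requirement 1 excludes $T(w)=T(v')$. Hence $T(v)=T(v')$ and $T(w)=T(w')$, with, say, $v\to w$ and $w'\to v'$. By Step 1, $w'$ is also a parent of $v$. The path $w'\to v\to w$ contradicts (b).

Edges within a block advance the type by between $1$ and $5L<k/2$. Together with (a), this shows that the final typing is consistent and has no intra-type edges.

**Step 5: identification.** Let $D'\in M_T(D)$. By (K1) or (K3) applied to the seed, some nonempty t-edge $(i-g,i)$ with $g\in\{L,2L\}$ is kept. By (K1) or (K2) applied to the relays $(i,g,j)$, the t-edge $(i,i+j)$ is kept for all $1\le j\le2L$.

In particular $(i,i+L)$ is kept, so the argument repeats with $i+L$ in place of $i$ and $g=L$. Since $L$ generates $\mathbb Z_k$, the t-edge $(i,i+j)$ is kept for all $i\in\mathbb Z_k$ and $1\le j\le2L$.

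Every covered edge lies in one block and spans a single step, so it is kept. By Chickering's theorem, $D'=D$. Each step of the construction takes polynomial time. ∎

## Appendix D. Proof of Theorem 13

We reduce from 3-SAT. Let the clauses be $C_1,\dots,C_m$, with $m\ge2$ and no clause containing complementary literals.

**Construction.** For each clause, create $Q_j=\{a_j,b_j,c_j,e_j\}$. Put a complete DAG on $Q=\bigcup_jQ_j$ in the order $a_1,b_1,c_1,e_1,a_2,\dots$. Then add:

- for each $j$, two sources $p_j,p'_j$ that are parents of all of $Q_j$, and two vertices $f_j,w_j$ that are children of all of $Q_j$;
- for each occurrence $o$ of a literal, a vertex $y_o$ with two new source parents $x_o,x'_o$;
- the edge $w_j\to y_o$ whenever the occurrence $o$ is not in $C_j$;
- the edge $y_{o'}\to y_o$ whenever $o\in C_i$ and $o'\in C_j$ are complementary and $i<j$.

The graph is connected and acyclic. No edge into $a_j$ or $y_o$ is covered, because of the two sources attached there. No edge into $f_j$ or $w_j$ is covered, because $p_j$ is not their parent. So the covered edges are exactly $a_j\to b_j$, $b_j\to c_j$ and $c_j\to e_j$.

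**From an identifying typing to an assignment.** Fix $j$. By Proposition 4, the four types on $Q_j$ are distinct. Call a vertex *marked* if it has the type of $b_j$ or $c_j$.

Apply Proposition 4(1) to paths through $a_j$ and through $e_j$. No parent of $a_j$ and no child of $e_j$ is marked. Hence $b_j$ and $c_j$ are the only marked vertices in $Q$, and they have no other marked neighbours. Since $w_j$ is unmarked, the same proposition shows that $y_o$ is unmarked for $o\notin C_j$.

By Proposition 4(2), the t-edge of $b_j\to c_j$ contains a second edge. Both of its ends are marked, so neither is in $Q$. Every edge avoiding $Q$ ends at some $y_o$. Thus there is an occurrence $o(j)\in C_j$ with $T(y_{o(j)})=T(c_j)$.

For $i<j$ we have shown that $T(c_i)\ne T(c_j)$. If $o(i)$ and $o(j)$ were complementary, the edges $c_i\to c_j$ and $y_{o(j)}\to y_{o(i)}$ would violate consistency. So the chosen literals can all be made true.

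**From an assignment to an identifying typing.** Choose a true occurrence $o(j)$ in each clause. Make each of the pairs
$$\{a_j,p_j\},\quad\{b_j,x_{o(j)}\},\quad\{c_j,y_{o(j)}\},\quad\{e_j,f_j\}$$
a type, and give every other vertex its own type.

No two chosen vertices $y_{o(j)}$ are adjacent, so all edges between distinct paired types follow the order of $Q$. A conflict involving an unpaired vertex requires it to have a parent and a child of the same type. Only the $w_j$ and the unchosen $y_o$ can have both parents and children. The parents of $w_j$ have the types of $Q_j$, and none of its children does. The neighbours of an unchosen $y_o$ have pairwise distinct types. So the typing is consistent.

Let $D'\in M_T(D)$. By (K1), the edges $p_j\to b_j$, $p_j\to c_j$ and $x_{o(j)}\to y_{o(j)}$ are kept. By (K2) for the chain $p_j\to c_j\to f_j$, the edge $c_j\to f_j$ is kept. The covered edges $a_j\to b_j$, $b_j\to c_j$ and $c_j\to e_j$ share their t-edges with $p_j\to b_j$, $x_{o(j)}\to y_{o(j)}$ and $c_j\to f_j$, respectively. All covered edges are therefore kept, and $D'=D$. ∎
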